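\documentclass{IEEEtran}

\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact Differentiation of Square-Root Kalman Filters via a Skew-Symmetric Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Square-root Kalman filters repeatedly replace a wide matrix $M = LQ^\top$ by its triangular factor $L$, an operation that need not be differentiable when $M$ loses rank.
Corenflos gave a surrogate tangent for $L$, built from the Moore--Penrose pseudoinverse, and proved it exact at every rank for smooth functions of $MM^\top$ by treating a column-space part and a null-space part separately.
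We give a two-line proof: the tangent equals $dM\,Q + L\Omega$ with $\Omega$ skew-symmetric, and the second term drops out of the differential of $LL^\top$.
No property of the pseudoinverse is used, so the result holds with any matrix in its place.
This freedom is useful: if the Kalman gain is read from the blocks of a singular $L$, the pseudoinverse can give a wrong gradient, whereas one triangular solve gives the right one.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let states $\mathbf{x}_t \in \mathbb{R}^{d_x}$ and observations $\mathbf{y}_t \in \mathbb{R}^{d_y}$ follow the linear Gaussian model
\begin{subequations}
\label{eq:ssm}
\begin{align}
  \mathbf{x}_t &= A\,\mathbf{x}_{t-1} + \mathbf{u}_t, & \mathbf{u}_t &\sim \mathcal{N}(0,U),\\
  \mathbf{y}_t &= B\,\mathbf{x}_t + \mathbf{v}_t, & \mathbf{v}_t &\sim \mathcal{N}(0,V),
\end{align}
\end{subequations}
whose coefficients depend on a parameter $\theta$ and whose covariances may be singular.
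Its filtered moments $\hat{\mathbf{x}}_{t|t}$, $P_{t|t}$ and log-marginal likelihood $\mathcal{L}(\theta)$ are given by the Kalman filter~\cite{kalman}.
Square-root implementations~\cite{kaminski} store a factor of each covariance, and keep it small by passing from a wide matrix $M$ to a triangular $L$ with the same Gramian, $LL^\top = MM^\top$.
To differentiate such a filter automatically, one must supply a Jacobian-vector product (JVP) $dM \mapsto dL$ for this step.

At full rank the rule is classical, both in filtering~\cite{bierman,kulikova} and in automatic differentiation~\cite{walter,seeger}.
The derivations in \cite[Lemma~1]{kulikova} and \cite[Section~5]{walter} differentiate the orthogonal factor of a QR decomposition, which produces a skew-symmetric matrix, and then find that matrix by inverting the triangular factor.
Both steps can fail at a rank-deficient input.
Corenflos~\cite{corenflos} removed the rank assumption for functions of the Gramian, by exhibiting a closed-form $dL$, linear in $dM$ and classical at full rank, such that
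\begin{equation}
  dL\,L^\top + L\,dL^\top = dM\,M^\top + M\,dM^\top.
  \label{eq:gramian}
\end{equation}
The proof in~\cite{corenflos}, the only one we know of, splits the right-hand side using the orthogonal projector $LL^\dagger$ and its complement.
It solves one equation for each part, the first by means of the symmetry of the projector, and adds the solutions.

We observe that the formula of~\cite{corenflos} still has the classical skew-symmetric shape at singular points, and that this shape alone implies \eqref{eq:gramian}.
The two facts behind the implication are known.
Directions $L\Omega$ with $\Omega^\top = -\Omega$ preserve $LL^\top$ to first order, as is standard in low-rank optimization~\cite{journee}.
Holding the orthogonal factor constant also gives a tangent at any rank; we recall this device from the QR rule of the \texttt{probdiffeq} library~\cite{probdiffeq}.
By itself, however, it yields neither the classical derivative nor the tangent of~\cite{corenflos}.

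This note provides: (i) a proof of the main result of~\cite{corenflos} without projectors or splitting, valid with an arbitrary matrix in place of $L^\dagger$ (Section~\ref{sec:cancel}); (ii) its consequence for the filter over any horizon (Section~\ref{sec:filter}); (iii) the vector-Jacobian product (VJP) in closed form (Section~\ref{sec:vjp}); and (iv) an example showing that exactness depends on how the outputs are extracted from $L$ (Section~\ref{sec:example}).
The proof in (i) needs only Definitions~\ref{def:tria} and~\ref{def:jvp}.

\section{Square-Root Kalman Filtering}
\label{sec:sqrtkf}

\begin{definition}[Triangularization]
\label{def:tria}
For $M \in \mathbb{R}^{n\times m}$ of any rank, with $m \geq n$, a thin QR decomposition of $M^\top$ gives
\begin{equation}
  M = LQ^\top, \quad L \in \mathbb{R}^{n\times n}, \quad Q^\top Q = I_n,
  \label{eq:lq}
\end{equation}
with $L$ lower-triangular.
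We fix any such decomposition for each $M$ and write $\mathcal{T}(M) = L$.
\end{definition}

No regularity is asked of this choice, and $LL^\top = MM^\top$ always holds.
Below, $S_{t|s}$, $U^{1/2}$ and $V^{1/2}$ are matrices with Gramians $P_{t|s}$, $U$ and $V$, the last two being square.

\noindent\textbf{Predict step.}
Set $\hat{\mathbf{x}}_{t|t-1} = A\hat{\mathbf{x}}_{t-1|t-1}$ and $S_{t|t-1} = \mathcal{T}(M_{\mathrm{pred}})$, where
\begin{equation}
  M_{\mathrm{pred}} = \begin{bmatrix} A\,S_{t-1|t-1} & U^{1/2} \end{bmatrix}
\end{equation}
has Gramian $P_{t|t-1} = AP_{t-1|t-1}A^\top + U$.

\noindent\textbf{Update step.}
Set $L = \mathcal{T}(M_{\mathrm{upd}})$, where $M_{\mathrm{upd}}$ and its Gramian are, with $S = S_{t|t-1}$ and $P = P_{t|t-1}$,
\begin{equation*}
  M_{\mathrm{upd}} = \begin{bmatrix} BS & V^{1/2}\\ S & 0\end{bmatrix},
  \quad
  \Sigma = \begin{bmatrix} BPB^\top + V & BP\\ PB^\top & P \end{bmatrix}.
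\end{equation*}
The innovation covariance, gain and filtered covariance are
\begin{equation}
  P_\nu = \Sigma_{11}, \quad G = \Sigma_{21}\Sigma_{11}^{-1}, \quad P_{t|t} = \Sigma_{22} - G\Sigma_{12}.
  \label{eq:kalman}
\end{equation}
With $\bm\nu = \mathbf{y}_t - B\hat{\mathbf{x}}_{t|t-1}$, the new mean is $\hat{\mathbf{x}}_{t|t} = \hat{\mathbf{x}}_{t|t-1} + G\bm\nu$, and $\mathcal{L}$ is the sum of the terms
\begin{equation}
  \ell_t = -\tfrac12\bigl[\ln\det(2\pi P_\nu) + \bm\nu^\top P_\nu^{-1}\bm\nu\bigr].
  \label{eq:loglik}
\end{equation}

Let $L_y = [L_{11}\; L_{12}]$ and $L_x = [L_{21}\; L_{22}]$ be the two block rows of $L$.
Substituting $\Sigma = LL^\top$ in \eqref{eq:kalman} gives the \emph{Gramian read-out}
\begin{equation}
  P_\nu = L_yL_y^\top, \;\; G = L_xL_y^\top P_\nu^{-1}, \;\; S_{t|t} = L_x - GL_y.
  \label{eq:rows}
\end{equation}
Indeed, $S_{t|t}L_y^\top = 0$, so $S_{t|t}S_{t|t}^\top = S_{t|t}L_x^\top = \Sigma_{22} - G\Sigma_{12}$.
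This calculation holds for every $L$ with $P_\nu$ invertible, triangular or not.
When $L_{12} = 0$, and after dropping $d_y$ zero columns of $S_{t|t}$, it becomes the usual \emph{block read-out}
\begin{equation}
  P_\nu = L_{11}L_{11}^\top, \quad G = L_{21}L_{11}^{-1}, \quad S_{t|t} = L_{22}.
  \label{eq:blocks}
\end{equation}

\section{Differentiation via Skew-Symmetry}
\label{sec:method}

\subsection{The Surrogate Tangent}

For a square matrix $K$, let $\tril(K)$ be its lower-triangular part including the diagonal, $\diag(K)$ its diagonal part, and $K_+ = K - \tril(K)$ its strictly upper-triangular part.

\begin{definition}[Surrogate JVP]
\label{def:jvp}
Given \eqref{eq:lq} and any $W \in \mathbb{R}^{n\times n}$ not depending on $dM$, put $K = W\,dM\,Q$ and
\begin{equation}
\begin{split}
  dL = {}& L\bigl[\tril(K+K^\top) - \diag(K)\bigr]\\
       & + (I - LW)\,dM\,Q.
\end{split}
\label{eq:dL}
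\end{equation}
\end{definition}

The choice $W = L^\dagger$ is exactly \cite[Definition~2]{corenflos}.

\subsection{The Cancellation Argument}
\label{sec:cancel}

The following statement contains Lemma~1 and Propositions~1--3 of~\cite{corenflos}.

\begin{proposition}[Exactness at every rank]
\label{prop:main}
For every $W$, the tangent \eqref{eq:dL} is linear in $dM$ and satisfies \eqref{eq:gramian}.
If $f(X) = \ell(XX^\top)$ with $\ell$ smooth near $MM^\top$, then $f\circ\mathcal{T}$ is smooth near $M$, and
\begin{equation}
  D(f\circ\mathcal{T})(M)[dM] = Df(L)[dL].
  \label{eq:exact}
\end{equation}
\end{proposition}

\begin{proof}
In \eqref{eq:dL}, the bracket is $K + \Omega$, where $\Omega = K_+^\top - K_+$, and the last term is $dM\,Q - LK$.
Therefore
\begin{align}
  dL &= dM\,Q + L\Omega, \label{eq:skew}\\
  dL\,L^\top &= dM\,M^\top + L\Omega L^\top. \label{eq:half}
\end{align}
As $\Omega^\top = -\Omega$, adding \eqref{eq:half} to its transpose gives \eqref{eq:gramian}.

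Linearity is visible in \eqref{eq:skew}.
Finally, $f\circ\mathcal{T}$ is the smooth map $M \mapsto \ell(MM^\top)$, and by the chain rule \eqref{eq:exact} is $D\ell(MM^\top)$ applied to the two sides of \eqref{eq:gramian}.
\end{proof}

Here $K_+^\top$ means $(K_+)^\top$.
The proof does not use that $L$ is triangular, so it also covers pivoted QR, with the permutation absorbed into $L$.

\begin{remark}[Full rank]
If $L$ is invertible and $W = L^\dagger = L^{-1}$, the last term of \eqref{eq:dL} vanishes and the classical formula remains.
In this case \eqref{eq:skew} is the transpose of the expression for $dR$ in \cite[Section~5]{walter}.
\end{remark}

\subsection{Application to the Filter Recursion}
\label{sec:filter}

By \eqref{eq:kalman} and \eqref{eq:loglik}, the filtered moments and $\ell_t$ are smooth functions of the Gramian $P_{t|t-1}$ wherever $P_\nu$ is invertible.
Proposition~\ref{prop:main} thus applies to them, which is the single-step statement of \cite[Section~III-D]{corenflos}.
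To iterate it, we must say how the next factor is obtained.

\begin{corollary}[Exact filter derivatives]
\label{cor:filter}
Let $A$, $B$, $U^{1/2}$, $V^{1/2}$, $\hat{\mathbf{x}}_{0|0}$ and $S_{0|0}$ be smooth in $\theta$, and let every $P_\nu$ be invertible at the parameter considered.
Differentiate $\mathcal{T}$ by \eqref{eq:dL} and all other operations by the usual rules.
The resulting tangents of $\mathcal{L}$, $\hat{\mathbf{x}}_{t|t}$ and $P_{t|t}$ are their true derivatives, for all $t$, in each of two cases:
\begin{enumerate}
\item[(a)] the updates use \eqref{eq:rows}, and each $W$ is arbitrary, for instance $L^\dagger$;
\item[(b)] the updates use \eqref{eq:blocks} and $W = (L+E)^{-1}$, where $E$ is diagonal, with $E_{ii} = 1$ if the $i$th diagonal entry of $L$ is zero and $E_{ii} = 0$ otherwise.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We show by induction that the tangents of the mean, the likelihood and the Gramian of the current factor are exact, as they are initially.
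Each call to $\mathcal{T}$ leaves the Gramian and its tangent unchanged, by \eqref{eq:gramian}.
Every other step is smooth, and acts on these three quantities by the covariance-form Kalman equations, identically on a neighborhood of its input.
It therefore preserves exactness by the chain rule.

(b) The triangular matrix $L+E$ has no zero diagonal entry, so $W$ exists, and $I - LW = EW$.
Since $L_{11}$ is invertible, the first $d_y$ rows of $E$ vanish.
The first term of \eqref{eq:dL} is lower-triangular, so $dL_{12} = 0$.
Thus $L$ and $dL$ both lie in the linear subspace on which \eqref{eq:rows} and \eqref{eq:blocks} agree, and (a) applies.
\end{proof}

The rule in (b) obtains $K$ by one triangular solve and is the classical rule at full rank.

\section{Reverse-Mode Differentiation}
\label{sec:vjp}

Since \eqref{eq:dL} is linear, its adjoint gives exact gradients whenever the JVP is exact.
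In~\cite{corenflos} the adjoint is left to automatic transposition; from \eqref{eq:skew} it can also be written down directly.

\begin{corollary}[Closed-form VJP]
\label{cor:vjp}
The adjoint of $dM \mapsto dL$ sends a cotangent $\bar L$ to
\begin{equation}
  \bar M = \bigl(\bar L + W^\top C_+\bigr)Q^\top, \quad C = \bar L^\top L - L^\top\bar L.
\end{equation}
\end{corollary}

\begin{proof}
We have $\langle \bar L, dM\,Q\rangle_F = \langle \bar LQ^\top, dM\rangle_F$ and
$\langle \bar L, L\Omega\rangle_F = \langle C, K_+\rangle_F = \langle C_+, W\,dM\,Q\rangle_F$.
\end{proof}

For $W = L^{-1}$ this is a case of \cite[Eq.~(42)]{walter}.
For a scalar loss $\ell(LL^\top)$, the cotangent is $\bar L = 2(\nabla\ell)L$ with $\nabla\ell$ symmetric.
Then $C = 0$, so $W$ multiplies a zero matrix.

\section{A Worked Example}
\label{sec:example}

The block read-out \eqref{eq:blocks}, which is the one displayed in \cite[Section~II]{corenflos}, is not a function of the Gramian once $L_{12}$ is allowed to vary.
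The following exact calculation shows that $L^\dagger$ cannot be used in Corollary~\ref{cor:filter}(b).

Take $d_x = 2$, $d_y = 1$, $\hat{\mathbf{x}}_{0|0} = 0$, $S_{0|0} = 0$, $U^{1/2} = I_2$, $V^{1/2} = 0$, observations $\mathbf{y}_1 = \mathbf{y}_2 = 1$, and
\begin{equation*}
  A = \begin{bmatrix} 0 & 1\\ 1 & 0\end{bmatrix}, \qquad B = \begin{bmatrix}\theta & 1\end{bmatrix}.
\end{equation*}
We differentiate at $\theta = 0$.
At the first update $S_{1|0} = I_2$, and
\begin{equation*}
  M_{\mathrm{upd}} = \begin{bmatrix} \theta&1&0\\ 1&0&0\\ 0&1&0 \end{bmatrix},
  \qquad
  L\big|_{\theta=0} = \begin{bmatrix} 1&0&0\\ 0&1&0\\ 1&0&0 \end{bmatrix},
\end{equation*}
with $Q$ exchanging the first two coordinates.
In the standard basis, $dM\,Q = e_1e_2^\top$ and $K_+ = w\,e_1e_2^\top$, where $w$ is the top-left entry of $W$.
By \eqref{eq:skew},
\begin{equation*}
  dL = \begin{bmatrix} 0&1-w&0\\ w&0&0\\ 0&-w&0 \end{bmatrix}.
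\end{equation*}
The true mean is $\hat{\mathbf{x}}_{1|1} = G = (\theta,1)^\top/(1+\theta^2)$, with derivative $(1,0)^\top$.
The Gramian read-out returns this derivative for every $w$, whereas the block read-out returns $(w,0)^\top$.

The error reaches the likelihood.
With the block read-out, $d\ell_1 = 0$.
At the second update, $\nu = 1 - [1\;\,\theta]\,\hat{\mathbf{x}}_{1|1}$ has value $1$ and tangent $-(1+w)$.
Also $\Sigma_{11} = \|[1\;\,\theta]\,S_{1|1}\|^2 + 1 + \theta^2$ has value $2$ and tangent $0$, and so does $L_{11}L_{11}^\top$, by \eqref{eq:gramian} and $L_{12} = 0$.
The computed derivative of $\mathcal{L}$ is therefore $(1+w)/2$.
The choice $W = (L+E)^{-1}$ has $w = 1$ and gives the true value $1$.
The pseudoinverse has $w = 1/2$ and gives $3/4$, while holding $Q$ constant ($W = 0$) gives $1/2$.

\section{Conclusion}
\label{sec:conclusion}

The exactness theorem of~\cite{corenflos} follows from writing its tangent as $dM\,Q + L\Omega$ and symmetrizing.
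The argument is the same at every rank and for every matrix $W$, so column spaces, projectors and the Moore--Penrose identities play no part in it.
The choice of $W$ matters only for computations that use more of $L$ than its Gramian.
The block form of the Kalman update is one of these, and Corollary~\ref{cor:filter}(b) gives a choice that is exact for it.

\end{document}
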